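# Instance-Optimal Private Wasserstein Estimation in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, McMillan, Sivakumar and Talwar gave private density estimators that compete, in Wasserstein distance and on every distribution, with an algorithm that knows the density up to a factor of two. On $\mathbb R^d$ their competitive ratio is polynomial in $d$, and they left high dimensions open.

We determine the $(\varepsilon,\delta)$-private estimation rate of every distribution on the unit ball of $\mathbb R^d$, for every $d$, up to polylogarithmic factors in the error and the sample size. Our benchmark algorithm knows the distribution up to a bounded reweighting and a bi-Lipschitz deformation. The rate is explicit, and a single polynomial-time algorithm attains it. Some change of benchmark is necessary: for the original one the optimal ratio is $\tilde\Theta(\sqrt d)$, and the lower bound holds even without privacy.

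The rate shows that the ambient dimension costs much less than private mean estimation suggests. It multiplies the error by at most $\tilde O(d^{1/4})$. For distributions of intrinsic dimension $q$, the minimax privacy term is $\tilde\Theta\big(d^{1/(2q+2)}(\varepsilon n)^{-1/q}\big)$.

## 1 Introduction

Many datasets for which one wants a private density estimate, such as embeddings of text or images, have thousands of coordinates. Worst-case analysis says little about them, since the minimax Wasserstein error decays like $(\varepsilon n)^{-1/d}$ [BSV22, HVZ23]. Such data are often clustered, or close to a set of low dimension. A good algorithm should benefit from whatever structure is present without being told about it.

Feldman, McMillan, Sivakumar and Talwar [FMST24] formalized this goal through the neighborhood
$$\mathcal N(P)=\{P':\ \tfrac12P\le P'\le 2P\}.$$
An algorithm is *instance-optimal* if, for every $P$, its error on $P$ is comparable to the minimax error over $\mathcal N(P)$. They achieved polylogarithmic ratios in dimensions one and two. In dimension $d$ their ratio is polynomial in $d$, and they asked for better algorithms in this regime.

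We show that a polynomial loss is unavoidable, and we identify its cause. An algorithm that is told $\mathcal N(P)$ knows the support of $P$ exactly, and in high dimension this can be nearly all there is to know. Reweighting a deformed sphere by a factor of two moves it by only $1/\sqrt d$, while no polynomial number of samples reveals the deformation.

This suggests treating distances as masses are treated, so that both are known up to constant factors. We define
$$\mathcal N^+(P)=\big\{(\mathrm{id}+h)_\#P':\ P'\in\mathcal N(P),\ \ \mathrm{Lip}(h)\le\tfrac12,\ \ \sup|h|\le\tfrac12\big\},$$
where $h:\mathbb R^d\to\mathbb R^d$ and $\#$ denotes pushforward. An algorithm that is told $\mathcal N^+(P)$ still knows every mass and every pairwise distance up to a factor of two. In particular, it knows the clusters, the sparsity and the intrinsic dimension at all scales. We show that this knowledge is worth only polylogarithmic factors, whatever $d$ is.

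### 1.1 Our Results

Let $X\sim P$. For $j>1$, the *spacing* of $P$ at $x$ is
$$s_j(x)=\min\{r\ge0:\ P(B(x,r))\ge 1/j\}.$$
For $k>1$, the *resolution* of $P$ at $x$ is
$$\rho_k(x)=\min\Big\{1,\ \inf\{R>0: J_k(x,R)\ge\sqrt d\}\Big\},\qquad J_k(x,R)=k\int_{B(x,R)}\frac{R}{s_k(y)}\,dP(y),$$
with $1/0=\infty$. The rate is
$$\Phi_n(P)=\Psi_n(P)+\mathbb E\,\rho_{\varepsilon n}(X),\qquad \Psi_n(P)=\sup_{3/2\le j\le\varepsilon n}\Big(\sqrt{\frac jn}+\frac j{\varepsilon n}\Big)\mathbb E\,s_j(X).$$
The *mass term* $\Psi_n$ is the cost of estimating how much mass each region has. It does not involve $d$. The *location term* $\mathbb E\rho_{\varepsilon n}$ is the cost of privately finding those regions in $\mathbb R^d$.

Below, polylog means a polynomial in $\log(nd/\delta\gamma)$, where $\gamma$ is an additive error of the user's choice. We assume $\delta\le\varepsilon/(2\sqrt d)$ and $\varepsilon n\ge\mathrm{polylog}$. Formal statements are in Section 6.

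**Theorem 1.1 (Informal main result).** *There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm whose expected Wasserstein error, on every distribution $P$ on the unit ball and on all of $\mathcal N^+(P)$, is at most*
$$\mathrm{polylog}\cdot\big(\Phi_{n/\mathrm{polylog}}(P)+\gamma\big).$$
*Conversely, for every $P$, every $(\varepsilon,\delta)$-DP algorithm has error at least $\Phi_{n\cdot\mathrm{polylog}}(P)/\mathrm{polylog}-\gamma$ somewhere in $\mathcal N^+(P)$.*

The same algorithm has the best possible ratio for the original neighborhoods.

**Theorem 1.2 (Informal result for $\mathcal N$).** *If $\varepsilon n\ge\sqrt d\cdot\mathrm{polylog}$, the algorithm is $\tilde O(\sqrt d)$-instance optimal with respect to $\mathcal N$. No algorithm, private or not, has ratio below $\sqrt d/\mathrm{polylog}$.*

Privately locating a generic cluster to within its radius takes about $\sqrt d/\varepsilon$ points [NSV16, PTU24]. One might therefore expect every support point of the estimate to use up that many samples, which would give error $(\sqrt d/\varepsilon n)^{1/q}$ for $q$-dimensional data. The true dependence on $d$ is polynomially smaller.

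**Corollary 1.3 (Informal cost of the ambient dimension).** *If $\varepsilon n\ge2d^{1/4}$, then $\Phi_n(P)\le\tilde O(d^{1/4}\Psi_n(P)+\gamma)$ for every $P$. For distributions of fixed covering dimension $q$, the minimax error is*
$$\tilde\Theta\Big(n^{-1/\max\{2,q\}}+\min\big\{1,\ d^{1/(2q+2)}(\varepsilon n)^{-1/q}\big\}\Big).$$

The loss in sample size and the additive $\gamma$ are the relaxations also used in [FMST24]. Unlike theirs, our algorithm needs $\delta>0$. The rate $\Phi_n$ is not attainable under pure privacy: it vanishes on point masses, and by a standard packing argument locating a point mass then takes $\Omega(d/\varepsilon)$ samples. We have not optimized the logarithmic factors.

### 1.2 Techniques

**Upper Bounds:** We build a tree of random cells by locality-sensitive hashing and release noisy counts of its heavy cells. The difficulty is to find a point near each cell. The mean of a cell has sensitivity proportional to the cell's diameter.

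We instead average the means of its heavy *descendants*, with weights computed from the counts already released. Changing one record moves only the means of the descendants containing it, and small descendants move very little. Weighting a descendant by its count divided by its diameter equalizes these sensitivities. The noise then scales with the spacing of the data, which leads to the integral $J_k$.

**Lower Bounds:** The mass term is handled by Assouad's method. For the location term we deform $P$ by a random Lipschitz vector field, and two obstacles arise.

First, a displacement can be large and still barely change the measure. We therefore make the signal a gradient field, for which convex duality turns displacement into Wasserstein distance.

Second, a fingerprinting argument needs the samples to carry independent noise, whereas all of our samples pass through one Lipschitz map. We construct a Lipschitz noise field whose amplitude at $y$ is about $s_k(y)$. Each noise variable used in the argument affects few samples, and each sample is affected by few of them. This construction works for arbitrary $P$, and the resulting fingerprinting bound is the same integral $J_k$.

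## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for closed balls, and $\mathbb B=B(0,1)$. Throughout, $P$ is a Borel distribution on $\mathbb B$, $X\sim P$, and $\mathbb Eg$ abbreviates $\mathbb Eg(X)$. The parameters satisfy
$$n\ge2,\qquad 0<\varepsilon\le1,\qquad 0<\delta\le\varepsilon/(2\sqrt d),\qquad 0<\gamma\le1/2 .$$
The letters $C,c$ denote positive absolute constants. Put $\Lambda=\log_2(nd/\delta\gamma)\ge3$, and write $a\lesssim b$ for $a\le\Lambda^Cb$. Put $t=\lceil C_0\Lambda\rceil$, with $C_0$ so large that $2^{-t}$ is negligible against each fixed polynomial in $n,d,t,1/\delta,1/\gamma$ that occurs below.

For $g:\mathbb B\to[0,2]$, let $\|g\|_*=\sup_{r>0}r\,P(g>r)$. Integrating the tail gives
$$\mathbb Eg\le\gamma+\ln(2/\gamma)\,\|g\|_*.\tag{1}$$

**Wasserstein Distance:** For a signed measure $\mu$ of total mass zero, let $\|\mu\|_{\mathcal W}=\sup\{\int g\,d\mu:\mathrm{Lip}(g)\le1\}$. By Kantorovich–Rubinstein duality, the 1-Wasserstein distance is $\mathcal W(P,Q)=\|P-Q\|_{\mathcal W}$.

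### 2.1 Differential Privacy

Two laws are *$(\varepsilon,\delta)$-close* if the probability of any event under either is at most $e^\varepsilon$ times its probability under the other, plus $\delta$. An algorithm is $(\varepsilon,\delta)$-DP if its output laws are $(\varepsilon,\delta)$-close on datasets that differ in one record. We use post-processing, basic composition, and three further facts.

- *Group privacy* [DR14]. If two datasets differ in $L$ records, the output laws are $\big(\varepsilon L,\ \delta\frac{e^{\varepsilon L}-1}{e^\varepsilon-1}\big)$-close.
- *Gaussian mechanism* [DR14]. Adding $N(0,\sigma^2I)$ to two vectors at distance at most $\Delta$ gives $(\varepsilon_0,\delta_0)$-close laws, provided $\varepsilon_0<1$ and $\sigma\ge2\Delta\sqrt{\ln(1.25/\delta_0)}/\varepsilon_0$.
- *Truncated Laplace mechanism* [GDGK20]. Let $\tau=1+\ln(1/\delta_0)/\varepsilon_0$. Adding noise with density proportional to $e^{-\varepsilon_0|z|}$ on $[-\tau,\tau]$ to a count is $(\varepsilon_0,\delta_0)$-DP.

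## 3 On Instance Optimality

### 3.1 Local Estimation Rates

Let $\mathcal R_{\mathcal A,n}(Q)$ be the expected Wasserstein error of $\mathcal A$ on $n$ independent samples from $Q$. For a neighborhood map $\mathcal M$, put
$$\mathcal R_{\mathcal M,n}(P)=\inf_{\mathcal A\text{ is }(\varepsilon,\delta)\text{-DP}}\ \sup_{Q\in\mathcal M(P)}\mathcal R_{\mathcal A,n}(Q).$$
The algorithm in the infimum may depend on $P$. As in [FMST24], we seek one algorithm with $\mathcal R_{\mathcal A,n}(P)\lesssim\mathcal R_{\mathcal M,n'}(P)+\gamma$ for all $P$, where $n\lesssim n'$.

### 3.2 Properties of the Rate

Enlarging a neighborhood would make instance optimality uninformative if it brought in much harder distributions. Part (d) of the next lemma shows that $\mathcal N^+$ does not. We allow real $m\ge3/(2\varepsilon)$ in $\Phi_m$. The proof is in Appendix A.

**Lemma 3.1.**

(a) *The functions $s_k$ and $\rho_k$ are 1-Lipschitz on $\mathbb R^d$ and nonincreasing in $k$. On $\mathbb B$, $s_k\le2\rho_k$.*

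(b) *If $m\le m'$, then $\Phi_{m'}\le2\Phi_m$ and $\Psi_m\le(m'/m)\Psi_{m'}$.*

(c) *If $1<j\le k$, then $\|\rho_k\|_*\le4\,\mathbb Es_j+\frac{j\sqrt d}{k}\,\mathbb Es_k$.*

(d) *If $P'\in\mathcal N(P)$ and $g:\mathbb B\to\mathbb B$ is 1-Lipschitz, then $\Phi_{2m}(g_\#P')\le C\,\Phi_m(P)$.*

## 4 Additional Related Work

**Instance Optimality:** The closest work is [FMST24], from which we take the framework, the reweighting neighborhoods, and the use of thresholded counts on a random tree. Two-point neighborhoods are studied in [CL15, MSU22]. For discrete distributions, [OS15, VV16] compete with an algorithm that knows the probabilities but not their labels. The deformations in $\mathcal N^+$ can be viewed as a geometric counterpart of such relabelings.

**Intrinsic Dimension:** Without privacy, Weed and Bach [WB19] bound the error of the empirical measure in terms of intrinsic dimension. Boedihardjo [Boe25] characterizes it up to logarithms by a maximum over $j$ of $\sqrt{j/n}$ times a quantization error, and the first summand of $\Psi_n$ has this form.

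Under pure privacy, He [He26] and Zare Moayedi et al. [ZAYA26] obtain error $(\varepsilon n)^{-1/q}$ times a polynomial in $d$ for $q$-dimensional data in the cube. The latter leave the sharp dependence on $d$ open. Corollary 1.3 determines it for approximate privacy on the Euclidean ball.

**Private Clustering:** Hashing the data and then privately averaging each heavy bucket is due to Nissim and Stemmer [NS18]; see also [NSV16]. These methods need about $\sqrt d/\varepsilon$ points per center, which is necessary in the worst case [PTU24].

**Tools:** The spacing $s_j$ underlies the distance to a measure of [CCM11]. We use the hash family of [DIIM04], thresholded histograms [KKMN09], private Assouad arguments [ASZ21], and ball growing [Awe85]. Lemma 5.6 follows the duality argument for stability of transport maps (see [Gig11]). Lemma 5.8 is a version of the fingerprinting, or score, method [BUV18, DSSUV15, CWZ23]. The exponential shifts in our noise field come from [MPX13].

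## 5 Distribution Estimation on $\mathbb R^d$

### 5.1 Preliminaries on Random Grids

A *grid at scale $r$* consists of a $t\times d$ standard Gaussian matrix $G$ and an independent uniform shift $\psi\in[0,1)^t$. The *cell* of $x$ is $[x]=\lfloor Gx/r+\psi\rfloor\in\mathbb Z^t$. We identify a cell with the set of points that have its label.

Let $\beta_0$ be the 1-periodic function that equals $\sin^2(2\pi tz)$ for $|z|\le1/(4t)$ and equals $1$ on the rest of the period. The *bump* of the grid is
$$b(x)=\beta(Gx/r+\psi),\qquad \beta(z)=\prod_{a=1}^t\beta_0(z_a).$$
Both $b$ and $\nabla b$ vanish on cell boundaries.

A *system* consists of $d$ independent grids at the same scale, with cells $[x]_i$ and bumps $b_i$. Let $V(x)$ be the $d\times d$ matrix with columns $\nabla b_i(x)$. The system is *regular* if its stacked $td\times d$ Gaussian matrix has operator norm at most $3\sqrt{td}$.

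**Lemma 5.1.** *At scale $r$:*

(a) *$\Pr([x]\ne[y])\le t|x-y|/r$. If $|x-y|\ge r$, then $\Pr([x]=[y])\le2^{-t}$.*

(b) *$\Pr(b(x)=1)\ge1/2$ and $\Pr(|\nabla b(x)|^2\ge d/r^2)\ge1/32$.*

(c) *A system is regular with probability at least $1-e^{-t/2}$. In that case, for all $x,y$ and all $a\in[-2,2]^d$,*
$$\|V(x)\|_{\rm op}\le Ct^2\sqrt d/r,\qquad |(V(x)-V(y))a|\le Ct^4d\,|x-y|/r^2 .$$
*Moreover, for any coefficients $a_{i,\nu}\in[0,1]$, the map $x\mapsto(a_{i,[x]_i}b_i(x))_{i\le d}$ is $Ct^2\sqrt d/r$-Lipschitz.*

The proof is in Appendix A. We will also use the following *gluing* observation. A continuous map that is $L$-Lipschitz on each region where all the $[x]_i$ are constant is $L$-Lipschitz on $\mathbb R^d$. Indeed, a segment meets finitely many of these regions, each in an interval.

### 5.2 The Target Estimation Rate

**Theorem 5.2.** *There is an absolute constant $C$ such that, if $\varepsilon n\ge1$, every $P$ satisfies*
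$$\Phi_{n\Lambda^C}(P)\lesssim\mathcal R_{\mathcal N^+,n}(P)+\gamma.$$

We treat the two terms of $\Phi$ in turn.

#### 5.2.1 The Mass Term

Put $\alpha_j=\min\{1,\sqrt{j/n}+j/(\varepsilon n)\}$.

**Lemma 5.3.** *Let $j\ge3/2$, and let $g_1,\dots,g_N:\mathbb R^d\to[0,1]$ be $(1/\Delta)$-Lipschitz. Suppose the sets $\{g_a>0\}$ are disjoint and each has mass at most $1/j$. Then*
$$\mathcal R_{\mathcal N,n}(P)\ge c\,\alpha_j\Delta\sum_aP(g_a=1).$$

*Proof.* Let $A_a=\{g_a=1\}$ and $p_a=P(A_a)$, discarding indices with $p_a=0$. Put $\lambda=\alpha_j/12$. For $v\in\{0,1\}^N$, let $Q_v$ have density $(1+\lambda\sum_av_a1_{A_a})/Z_v$ with respect to $P$. The normalizer satisfies $1\le Z_v\le1+\lambda$, so $Q_v\in\mathcal N(P)$.

Let $v'$ be obtained from $v$ by changing $v_a$ from 0 to 1. Then
$$Q_{v'}=(1-\mu)Q_v+\mu P(\cdot\mid A_a),\qquad\mu=\lambda p_a/Z_{v'}.$$
Since $\int g_a\,dQ_v\le2/3$, the integral of $g_a$ increases by at least $\lambda p_a/6$. Also $\mathrm{TV}(Q_v,Q_{v'})\le\lambda/j$ and $\chi^2(Q_{v'}\|Q_v)\le\mu^2Z_v/p_a\le\lambda^2/j$.

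The output laws of a private algorithm under $Q_v^n$ and $Q_{v'}^n$ are within total variation $1/2$. If $\lambda\le\frac16\sqrt{j/n}$, this follows from Pinsker's inequality. Otherwise $\lambda\le j/(6\varepsilon n)$. The samples can then be coupled to differ in at most $n\lambda/j$ records on average, and each record costs at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation.

By Le Cam's two-point bound, for uniform $v$ the output $Y$ satisfies $\mathbb E|\int g_a\,d(Y-Q_v)|\ge c\lambda p_a$ for each $a$. Every sum $\sum_a\pm g_a$ is $(2/\Delta)$-Lipschitz, so $\mathcal W(Y,Q_v)\ge\frac\Delta2\sum_a|\int g_a\,d(Y-Q_v)|$. ∎

**Lemma 5.4.**

(a) *If $3/2\le j\le K\le2^t$, then $\mathbb Es_j\lesssim\mathcal R_{\mathcal N,n}(P)/\alpha_j+\mathbb Es_K+\gamma$.*

(b) *If $\varepsilon n\ge24$, then $\mathbb Es_{\varepsilon n}\lesssim\sqrt d\,\mathcal R_{\mathcal N,n}(P)+\gamma$.*

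*Proof.* (a) Fix $r>0$. Put $D=4\log_2K+9$, $\Delta=2r/D$ and $S=\{s_j>r,\ s_K\le\Delta/2\}$, and suppose $P(S)>0$. A subset of $S$ with pairwise distances above $\Delta$ has at most $K$ points, because the balls of radius $\Delta/2$ around them are disjoint. So $K$ balls of radius $\Delta$ cover $S$.

Start with $U=S$ and repeat the following while $P(U)\ge P(S)/2$. Choose $z$ with $P(U\cap B(z,\Delta))\ge P(S)/(2K)$. Take the least $i\ge1$ such that
$$P(U\cap B(z,(i+1)\Delta))\le2P(U\cap B(z,i\Delta)).$$
Then $i\le\log_2K+2$. Record $A=U\cap B(z,i\Delta)$, and delete $B(z,(i+1)\Delta)$ from $U$.

The recorded sets are at least $\Delta$ apart and have total mass at least $P(S)/4$. The functions $(1-2\,\mathrm{dist}(\cdot,A)/\Delta)_+$ are therefore positive on disjoint sets. Each of these sets lies within distance $(2i+\frac12)\Delta\le r$ of a point of $S$, so it has mass below $1/j$. Lemma 5.3 gives $rP(S)\le CD\,\mathcal R_{\mathcal N,n}(P)/\alpha_j$.

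Adding $rP(s_K>r/D)\le D\,\mathbb Es_K$ bounds $\|s_j\|_*$. Now apply (1).

(b) Put $k=\varepsilon n$, fix $r>0$, and take the first grid of a system at scale $r$. If $s_k(x)>r$, the expected mass of the cell of $x$ is at most $1/k+2^{-t}\le2/k$. So with probability at least $\frac12-\frac18-\frac18$, we have $b(x)=1$, this cell has mass at most $16/k$, and the system is regular.

Hence, for some regular system, the points with $b=1$ in cells of mass at most $16/k$ have total mass at least $P(s_k>r)/4$. Apply Lemma 5.3 to the restrictions of $b$ to these cells, with $j=k/16$ and $\Delta=r/(Ct^2\sqrt d)$. This gives $\|s_k\|_*\le Ct^2\sqrt d\,\mathcal R_{\mathcal N,n}(P)$. Apply (1). ∎

#### 5.2.2 The Location Term

**Theorem 5.5.** *Let $\varepsilon n\ge1$ and $K=C_1t^9\varepsilon n$, where $C_1$ is a large absolute constant. Then*
$$\mathcal R_{\mathcal N^+,n}(P)\ge c\,\|\rho_K\|_*/t^6.$$

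We first show that gradient deformations are visible in Wasserstein distance.

**Lemma 5.6.** *Let $\varphi_1,\varphi_2:\mathbb R^d\to\mathbb R$ have $\frac12$-Lipschitz gradients of norm at most $D$, and put $f_a=\mathrm{id}+\nabla\varphi_a$. Then*
$$\mathcal W(f_{1\#}P,f_{2\#}P)\ge\frac1{3D}\,\mathbb E|f_1(X)-f_2(X)|^2 .$$

*Proof.* The function $|x|^2/2+\varphi_a(x)$ is strongly convex and $\frac32$-smooth. Its convex conjugate $F_a$ is therefore $\frac23$-strongly convex, with $\nabla F_a=f_a^{-1}$. Since $|f_a^{-1}(y)-y|\le D$, the function $F=F_2-F_1$ is $2D$-Lipschitz. With $y_a=f_a(x)$, strong convexity gives
$$F_2(y_1)-F_2(y_2)\ge\langle x,y_1-y_2\rangle+\tfrac13|y_1-y_2|^2,$$
and likewise with the indices exchanged. Adding the two gives $F(y_1)-F(y_2)\ge\frac23|y_1-y_2|^2$. Integrate over $x$. ∎

**The signal.** Fix $R\in(0,1]$ and draw a system at scale $R$. For each $i\le d$ and each cell $\nu$, draw $\theta_{i,\nu}$ independently and uniformly from $[-1,1]$. Write $\theta^x=(\theta_{i,[x]_i})_{i\le d}$. With $\kappa=c_1/t^4$, define
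$$\varphi_\theta(x)=\frac{\kappa R^2}d\sum_i\theta^x_i\,b_i(x),\qquad\text{so that}\qquad\nabla\varphi_\theta(x)=\frac{\kappa R^2}dV(x)\theta^x .$$
For a regular system and small $c_1$, Lemma 5.1(c) and gluing give $|\nabla\varphi_\theta|\le C\kappa t^2R\le\frac12$ and $\mathrm{Lip}(\nabla\varphi_\theta)\le\frac12$. Put $P_\theta=(\mathrm{id}+\nabla\varphi_\theta)_\#P$.

**Lemma 5.7.** *Let $\mathcal G$ be a collection of random variables that includes the system and is independent of $\theta$. Let $\mathcal E$ be an event determined by $\mathcal G$, of probability at least $0.99$, on which the system is regular. For a random distribution $Y$, put $M_x=\mathbb E[\theta^x\mid Y,\mathcal G]$. Suppose that, for a small absolute constant $c_2$,*
$$\mathbb E\big[1_{\mathcal E}\langle M_x,\theta^x\rangle\big]\le c_2d/t^4\qquad\text{for all }x\in S.\tag{2}$$
*Then $\mathbb E[1_{\mathcal E}\mathcal W(Y,P_\theta)]\ge c\,\kappa R\,P(S)/t^2$.*

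*Proof.* The left side of (2) equals $\mathbb E[1_{\mathcal E}|M_x|^2]$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $(Y,\mathcal G)$. For $x\in S$, Lemma 5.1 gives
$$\begin{aligned}\tfrac12\mathbb E\big[1_{\mathcal E}|V(x)(\theta^x-\theta'^x)|^2\big]&=\mathbb E\Big[1_{\mathcal E}\Big(\tfrac13\sum_i|\nabla b_i(x)|^2-|V(x)M_x|^2\Big)\Big]\\&\ge\Big(\tfrac13\big(\tfrac1{32}-\tfrac1{100}\big)-Cc_2\Big)\frac{d^2}{R^2}\ \ge\ \frac{c\,d^2}{R^2}.\end{aligned}$$
Lemma 5.6 with $D=C\kappa t^2R$ yields $\mathbb E[1_{\mathcal E}\mathcal W(P_\theta,P_{\theta'})]\ge c\kappa RP(S)/t^2$. By the triangle inequality, the left side is at most $2\mathbb E[1_{\mathcal E}\mathcal W(Y,P_\theta)]$. ∎

To obtain (2) we use the following fingerprinting lemma, proved in Appendix A. A *noise variable* is a random variable with density $2\sin^2(\pi z)$ on $[0,1]$.

**Lemma 5.8.** *Let $\vartheta$ be uniform on $[-1,1]^d$. For $v$ in a finite set, let $O_v=\vartheta+a_v\zeta_v$, where $a_v>0$ and the coordinates of the $\zeta_v$ are noise variables independent of each other and of $\vartheta$. Suppose a dataset is a function of $(O_v)_v$, and that changing $O_v$ alone changes at most $L_v$ records. If $M\in[-1,1]^d$ is an $(\varepsilon,\delta)$-DP function of the dataset, then*
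$$\mathbb E\langle M,\vartheta\rangle\le C\sqrt d\,\sum_v\frac{e^{\varepsilon L_v}-1}{a_v}.$$

*Proof of Theorem 5.5.* Let $w=\|\rho_K\|_*$, and assume $w>0$. Choose $R<1/3$ such that $S=\{\rho_K>3R\}$ satisfies $3R\,P(S)\ge w/2$. We use the signal at scale $R$, and the 1-Lipschitz function
$$\bar s(y)=\min\big\{R,\ \max\{s_K(y),R/\sqrt d\}\big\}.$$

**Step 1: the neighborhood of $S$.** We claim that for $x\in S$,
$$\bar s\le s_K\ \text{ on }B(x,2R),\qquad\int_{B(x,2R)}\frac R{\bar s}\,dP\le\frac{2\sqrt d}K.\tag{3}$$
By the definition of $\rho_K$, we have $\int_{B(x,3R)}R/s_K\,dP<\sqrt d/(3K)$.

Suppose $y\in B(x,2R)$ and $s_K(y)\le R$. The ball $B(y,s_K(y))$ lies in $B(x,3R)$, has mass at least $1/K$, and has $s_K\le2s_K(y)$ throughout. This forces $s_K(y)>R/\sqrt d$. Hence $\bar s=\min\{R,s_K\}$ on $B(x,2R)$, and the integral in (3) is at most $P(B(x,2R))+\sqrt d/(3K)$.

Finally, either $P(B(x,2R))<1/K$, or $s_K\le4R$ on this ball. In the second case $P(B(x,2R))\le4\sqrt d/(3K)$. This proves (3).

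**Step 2: noise shared by nearby points.** Call $y$ *crowded* if $P(B(y,\bar s(y)/40))\ge2^{-t}$. Let $Z$ be a maximal set of crowded points for which these balls are disjoint, so $|Z|\le2^t$. Every crowded $y$ has some $z\in Z$ with $|y-z|\le(\bar s(y)+\bar s(z))/40$, and hence with $|y-z|\le\bar s(y)/16$.

Draw independent standard exponentials $E_z$ for $z\in Z$, and put
$$A_z(y)=\bar s(z)E_z-20t|y-z|,\qquad A_\varnothing(y)=-2t\,\bar s(y).$$
Say that $z\in Z$ *reaches* $y$ if $A_z(y)+\bar s(z)\ge A_{z'}(y)$ for all other $z'\in Z\cup\{\varnothing\}$. We need three properties.

- **(R1)** If $y$ is crowded, then $\max_{z\in Z}A_z(y)\ge A_\varnothing(y)+\frac34\bar s(y)$. To see this, take $z$ within $\bar s(y)/16$ of $y$.
- **(R2)** If $E_z\le t$ and $z$ reaches $y$, then $|y-z|\le\bar s(z)/4$. Indeed, comparison with $\varnothing$ gives $|y-z|\le(\bar s(z)+\bar s(y))/10$.
- **(R3)** The expected number of centers reaching a fixed $y$ is at most $e$. Indeed, $\Pr(E_z\ge a-1)\le e\Pr(E_z>a)$ for every real $a$. So the probability that $z$ reaches $y$ is at most $e$ times the probability that $A_z(y)$ is the strict maximum, and the latter events are disjoint.

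**Step 3: noise for isolated points.** There are at most $t$ powers of two in $[R/(400\sqrt d),R]$. For each of them, draw $t$ independent *auxiliary* systems at that scale. An auxiliary system $g$ has scale $r_g$, cells $[y]^g_i$ and bumps $b^g_i$. Put $\chi_r(y)=\min\{r,(\bar s(y)/100-r)_+\}$.

For each $i$ and each cell $\nu$ of the $i$th signal grid, define
$$\Pi_{i,\nu}(y)=\frac1t\sum_g\chi_{r_g}(y)\;\zeta_{i,\nu,g,[y]_i^g}\;b_i^g(y).$$
Here and below, differently indexed $\zeta$'s are independent noise variables. Summing over scales gives $0\le\Pi_{i,\nu}\le\bar s/50$.

Let $\mathcal G$ consist of all systems and all $E_z$. Let $\mathcal E$ be the event that all systems are regular and $\max_zE_z\le t$. It fails with probability at most $(t^2+1)e^{-t/2}+2^te^{-t}\le0.01$. On $\mathcal E$, Lemma 5.1(c) shows that $y\mapsto(\Pi_{i,\nu_i}(y))_i$ is $Ct^3\sqrt d$-Lipschitz for any fixed $\nu_1,\dots,\nu_d$.

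**Step 4: the deformation.** Put $\omega(y)=\min\{1,(\rho_K(y)/R-1)_+\}$ and
$$\xi_{i,\nu}(y)=\frac{\omega(y)}R\Big[\max\Big\{A_\varnothing(y)+\Pi_{i,\nu}(y),\ \max_{z\in Z}\big(A_z(y)+\bar s(z)\zeta_{i,\nu,z}\big)\Big\}-\max_{z\in Z\cup\{\varnothing\}}A_z(y)\Big].$$
Then $0\le\xi_{i,\nu}\le1$. Between $y$ and $y'$, the bracket changes by at most $40t|y-y'|+|\Pi_{i,\nu}(y)-\Pi_{i,\nu}(y')|$. So on $\mathcal E$ the map $y\mapsto(\xi_{i,\nu_i}(y))_i$ is $Ct^3\sqrt d/R$-Lipschitz.

With $\eta=c_3/t^4$ for a small constant $c_3$, define
$$U_i(y)=\theta_{i,[y]_i}+\eta\,\xi_{i,[y]_i}(y),\qquad h(y)=\frac{\kappa R^2}dV(y)U(y),\qquad Q=(\mathrm{id}+h)_\#P .$$
The map $h$ is continuous, because $\nabla b_i$ vanishes wherever $U_i$ jumps. On $\mathcal E$, Lemma 5.1(c) and gluing give
$$\mathrm{Lip}(h)\le C\kappa(t^4+\eta t^5)\le\tfrac12,\qquad|h|\le C\kappa t^2R\le\tfrac12$$
for small $c_1$. Thus $Q\in\mathcal N^+(P)$ on $\mathcal E$. The noise vanishes where $\rho_K\le R$, so on $\mathcal E$ we also have
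$$\mathcal W(Q,P_\theta)\le C\kappa\eta t^2R\,P(\rho_K>R)\le C\kappa\eta t^2w.\tag{4}$$

**Step 5: privacy hides the signal.** Draw $X_1,\dots,X_n\sim P$ independently of everything else. Let $Y$ be the output of a private algorithm on the records $X_l+h(X_l)$. Given $h$, these are independent samples from $Q$. We verify (2) for a fixed $x\in S$.

By Lemma 5.1 and the definition of crowded, the following all hold except with probability at most $4n^2dt^22^{-t}\le2^{-t/2}$.

1. If $[X_l]_i=[x]_i$ for some $i$, then $X_l\in B(x,R)$.
2. No uncrowded $X_l$ has another sample within distance $\bar s(X_l)/40$.
3. Samples at distance at least $r_g$ share no cell of any grid of the auxiliary system $g$.
4. For every $l$, every $i$ and every auxiliary scale, some $g$ of that scale has $b_i^g(X_l)=1$.

Condition on values of $\mathcal G$ and of the $X_l$ for which $\mathcal E$ and 1–4 hold. We apply Lemma 5.8 with $\vartheta=\theta^x$ and two kinds of index.

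- For $z\in Z\cap B(x,5R/4)$, take $\zeta_z=(\zeta_{i,[x]_i,z})_i$ and $a_z=\eta\bar s(z)/R$.
- For each uncrowded $X_l\in B(x,R)$, take the auxiliary scale $r\in(\bar s(X_l)/400,\ \bar s(X_l)/200]$, so that $\chi_r(X_l)=r$. For each $i$, choose $g$ of scale $r$ as in 4, and let the $i$th coordinate of $\zeta_l$ be $\zeta_{i,[x]_i,g,[X_l]_i^g}$. By 2 and 3, this variable enters no other record. Take $a_l=\eta r/(tR)$.

These choices depend only on $\mathcal G$ and the $X_l$, so the chosen variables keep their independent laws. Condition also on all remaining $\theta$'s and $\zeta$'s.

We claim that the dataset is now a function of the vectors $O_z$ and $O_l$. If $[X_l]_i\ne[x]_i$, then $U_i(X_l)$ is fixed. Otherwise $X_l\in B(x,R)$, so $\omega(X_l)=1$, and we may move $\theta^x_i$ inside the first maximum in the definition of $\xi$. Consider the entries of that maximum.

- A center that does not reach $X_l$ never attains it.
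- A center $z$ that reaches $X_l$ lies in $B(x,5R/4)$ by (R2). Its entry is $O_{z,i}$ plus a constant.
- If $X_l$ is crowded, the entry of $\varnothing$ never attains it, by (R1). Otherwise that entry is $O_{l,i}$ plus a constant.

This proves the claim. It also shows that $O_l$ affects one record, and that $O_z$ affects only the $L_z$ samples that $z$ reaches. Lemma 5.8 bounds the conditional expectation of $\langle M_x,\theta^x\rangle$ by
$$\frac{C\sqrt d}\eta\Big[\sum_{z\in Z\cap B(x,5R/4)}(e^{\varepsilon L_z}-1)\frac R{\bar s(z)}+\sum_{l:\,X_l\in B(x,R)}\varepsilon t\,\frac R{\bar s(X_l)}\Big].\tag{5}$$

Since (5) is nonnegative, we may average it over all samples, for fixed $\mathcal G$ in $\mathcal E$. Let $p_z$ be the mass of the set reached by $z$. By (R2) and (3), $p_z\le1/K$. Hence
$$\mathbb E[e^{\varepsilon L_z}-1\mid\mathcal G]\le e^{2\varepsilon np_z}-1\le4\varepsilon np_z.$$
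Every $y$ reached by $z$ lies in $B(x,2R)$ and has $\bar s(y)\le\frac54\bar s(z)$. Averaging over $\mathcal G$ with (R3), and then using (3), we get
$$\mathbb E\big[1_{\mathcal E}\langle M_x,\theta^x\rangle\big]\le d\,2^{-t/2}+\frac{C\sqrt d\,t\varepsilon n}\eta\int_{B(x,2R)}\frac R{\bar s}\,dP\le d\Big(2^{-t/2}+\frac{Ct\varepsilon n}{\eta K}\Big).$$
This is at most $c_2d/t^4$ once $C_1$ is large in terms of $c_2$ and $c_3$.

**Step 6: conclusion.** Lemma 5.7, the bound $RP(S)\ge w/6$, and (4) give
$$\mathbb E[1_{\mathcal E}\mathcal W(Y,Q)]\ge(c-Cc_3)\,\kappa w/t^2 .$$
For small $c_3$ this is at least a constant times $w/t^6$. Since $Q\in\mathcal N^+(P)$ on $\mathcal E$, the theorem follows. ∎

*Proof of Theorem 5.2.* Take $K$ as in Theorem 5.5. That theorem, (1) and Lemma 3.1(a) give
$$\mathbb Es_K\le2\,\mathbb E\rho_K\lesssim\mathcal R_{\mathcal N^+,n}(P)+\gamma.$$
The coefficient of $\mathbb Es_j$ in $\Psi_{K/\varepsilon}$ is at most $2\alpha_j$. Since $\mathcal N(P)\subseteq\mathcal N^+(P)$, Lemma 5.4(a) gives the same bound for $\Psi_{K/\varepsilon}$. Finally, $K/\varepsilon\le n\Lambda^C$, so Lemma 3.1(b) completes the proof. ∎

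### 5.3 An $(\varepsilon,\delta)$-DP Distribution Estimation Algorithm

Put $H=\lceil\log_2(2\sqrt d/\gamma)\rceil$ and $r_\ell=2^{-\ell}$. Let $\tau$ be the truncation level of the Laplace mechanism with parameters $(\varepsilon/(4H),\delta/(8H))$. Let $\sigma=16H^2\sqrt{\ln(5/\delta)}/\varepsilon$.

> **Algorithm 1.** *Input:* $n$ records, each projected onto $\mathbb B$.
>
> 1. **Build the tree.** Draw one grid at each scale $r_1,\dots,r_H$. The nodes at level $\ell$ are the cells of the common refinement of the first $\ell$ grids. A node $v$ at level $\ell$ has scale $r_v=r_\ell$, parent $v^-$, count $n_v$ and sample mean $\bar x_v$.
>
> 2. **Count.** For each nonempty non-root node, add truncated Laplace noise to $n_v$ to get $\tilde n_v$. Call $v$ *active* if $\tilde n_v\ge4\tau$. Discard the other counts.
>
> 3. **Locate.** For each active $v$, let $u$ range over its active descendants, including $v$ itself, and compute
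> $$I_v=\sum_u\frac{\tilde n_u}{r_u},\qquad Y_v=\sum_u\frac{\tilde n_u}{r_u}\,\bar x_u+N(0,\sigma^2I).$$
> Let $z_v$ be the projection of $Y_v/I_v$ onto $\mathbb B$. Call $v$ *located* if $I_vr_v\ge\sigma\sqrt d$. The root counts as located, with $z_{\rm root}=0$. Let $T$ be the largest rooted subtree of located nodes.
>
> 4. **Assign mass.** Put $\hat p_v=1$ if $\tilde n_v\ge n-2\tau$, and $\hat p_v=\tilde n_v/n$ otherwise. With $\boldsymbol\delta_z$ denoting a point mass, let
> $$\mu=\boldsymbol\delta_0+\sum_{v\in T\setminus\{\rm root\}}\hat p_v\,(\boldsymbol\delta_{z_v}-\boldsymbol\delta_{z_{v^-}}).$$
> Output a distribution $\hat P$ on $\{z_v:v\in T\}$ that minimizes $\|\hat P-\mu\|_{\mathcal W}$.

There are at most $nH$ nonempty non-root nodes, and the last step is a linear program. The algorithm thus uses polynomially many arithmetic operations and random draws.

**Theorem 5.9.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. There is an absolute constant $C$ such that, if $\varepsilon n\ge2\Lambda^C$, every $P$ satisfies*
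$$\mathbb E\,\mathcal W(\hat P,P)\lesssim\Phi_{n/\Lambda^C}(P)+\gamma.$$

Call the tree *faithful* to a set of points if any two of them in a common non-root node $v$ are within distance $r_v$. By Lemma 5.1(a), it is faithful to any given $n+1$ points except with probability $(n+1)^2H2^{-t}\le\min\{\delta/2,\gamma\}$.

For the analysis, put $k=n/(64\max\{\tau,\sigma,t\})$ and $m=k/\varepsilon$, so that $n/\Lambda^C\le m\le n$. Let $v_\ell(x)$ be the level-$\ell$ node containing $x$.

Summing Lemma 5.1(a) over levels gives $\Pr(v_\ell(x)\ne v_\ell(y))\le2t|x-y|/r_\ell$. If $P(v_\ell(x))\le3/(4j)$, then at least a quarter of the mass of $B(x,s_j(x))$ has been separated from $x$. Markov's inequality therefore gives
$$\Pr\Big(P(v_\ell(x))\le\frac3{4j}\Big)\le\frac{8t\,s_j(x)}{r_\ell}.\tag{6}$$

**Lemma 5.10.** *For $x\in\mathbb B$ and $1\le\ell\le H$,*
$$\Pr(v_\ell(x)\text{ is not located})\le Ct\,(\rho_k(x)+\gamma)/r_\ell.$$

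*Proof.* Put $R=\rho_k(x)+\gamma$ and $\lambda=r_\ell/(3R)$. We may assume $\lambda\ge1$, and hence $\rho_k(x)<1$. Let $s'=\max\{s_k,r_H\}$. We first check that
$$\int_{B(x,R)}\frac{dP}{s'}\ge\frac{\sqrt d}{kR}.\tag{7}$$
If $s'=s_k$ on $B(x,R-\gamma/2)$, this follows from the definition of $\rho_k$. Otherwise some $y$ in that ball has $s_k(y)<r_H$. Then $B(y,r_H)\subseteq B(x,R)$ has mass at least $1/k$, and $s'\le2r_H\le R/\sqrt d$ on it. This again gives (7).

By Lemma 3.1(a), $r_H\le s'\le3R$ on $B(x,R)$. So each $y\in B(x,R)$ has a level $\ell(y)\in[\ell,H]$ with $\lambda s'(y)/2<r_{\ell(y)}\le\lambda s'(y)$.

Call a node *heavy* if its mass exceeds $3/(4k)$. Call $y$ *good* if $y\in v_\ell(x)$ and $v_{\ell(y)}(y)$ is heavy. By (6), $y$ fails to be good with probability at most $2tR/r_\ell+16t/\lambda\le17t/\lambda$. By Markov's inequality, except with probability $34t/\lambda$, good points carry half of the integral in (7). In that case, summing over the heavy descendants $u$ of $v=v_\ell(x)$,
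$$\sum_u\frac{P(u)}{r_u}\ge\int_{\rm good}\frac{dP}{\lambda s'}\ge\frac{\sqrt d}{2\lambda kR}=\frac{3\sqrt d}{2kr_\ell}.$$
In particular, $v$ itself is heavy.

There are at most $2kH$ heavy non-root nodes. By a Chernoff bound, all of them have $n_u\ge nP(u)/2$ except with probability $2kHe^{-4t}\le\gamma$. Then $\tilde n_u\ge nP(u)/4\ge4\tau$, so they are active, and
$$I_vr_\ell\ge\frac{3n\sqrt d}{8k}\ge\sigma\sqrt d.$$
Thus $v$ is located. ∎

**Lemma 5.11.** *Let $\phi(p)=\min\{p,\ 1/k+\sqrt{p/n}\}$ and $\bar p_v=\min\{P(v),1-P(v)\}$. For each level $\ell\ge1$,*
$$r_\ell\ \mathbb E\sum_{v\text{ at level }\ell}\phi(\bar p_v)\lesssim\Psi_m(P).$$

*Proof.* The function $\phi$ is concave and vanishes at zero, so it is subadditive. A node of mass above $1/2$ therefore contributes no more than all the other nodes together. With $p(x)=P(v_\ell(x))$, the sum is at most
$$2\int1\{p(x)\le\tfrac12\}\,\frac{\phi(p(x))}{p(x)}\,dP(x).$$
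Let $j$ range over those of $\frac32,3,6,\dots$ that are at most $k$. For $0<p\le1/2$,
$$\frac{\phi(p)}p\le3\sum_j\Big(\frac jk+\sqrt{\frac jn}\Big)1\Big\{p\le\frac3{4j}\Big\}.$$
Indeed, the largest $j$ whose indicator is one satisfies $p>3/(8j)$ or $j>k/2$, and in either case its term suffices. Now take expectations, apply (6), and use $m\le n$. ∎

*Proof of Theorem 5.9.* **Privacy.** Fix neighboring datasets and a tree that is faithful to their $n+1$ points. An empty node could never become active, so Step 2 is a post-processing of adding noise to every count. At most $2H$ counts change, each by one. Step 2 is therefore $(\varepsilon/2,\delta/4)$-DP.

Fix an outcome of Step 2 that is possible under at least one of the two datasets. Under both datasets, each active $u$ contains at least $\tilde n_u-\tau-1\ge\tilde n_u/2$ points. Its mean thus changes by at most $2r_u/\tilde n_u$, and its weighted term in Step 3 changes by at most $2$.

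At most $2H$ nodes are affected, and each occurs in at most $H$ sums. So the concatenated sums change by at most $4H^2$ in norm, and the two laws of Step 3 are $(\varepsilon/2,\delta/4)$-close. Composing, and adding the probability $\delta/2$ of an unfaithful tree, proves privacy.

**Accuracy.** Let $X\sim P$ be a fresh point. All errors are at most 2, so the event that the tree is not faithful to the samples and $X$ contributes $O(\gamma)$.

Suppose it is faithful. Let $v$ be a located non-root node, and let $x$ be one of these $n+1$ points in $v$. Then $Y_v/I_v$ is a convex combination of samples in $v$, plus Gaussian noise of expected norm at most $\sigma\sqrt d/I_v\le r_v$. The subtree $T$ does not depend on this noise. Averaging over the noise gives
$$\mathbb E|z_v-x|\le2r_v,\qquad\mathbb E|z_v-z_{v^-}|\le6r_v\quad(v\in T\setminus\{{\rm root}\}).\tag{8}$$
The first bound also holds at the root. The second follows from the first by passing through a sample in $v$.

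Let $v(x)$ be the deepest node of $T$ containing $x$, and let $\bar P$ be the image of $P$ under $x\mapsto z_{v(x)}$. We have
$$r_{v(x)}\le r_H+\sum_{\ell=1}^H2r_\ell\,1\{v_\ell(x)\text{ is not located}\}.$$
So (8) and Lemma 5.10 give $\mathbb E\,\mathcal W(P,\bar P)\lesssim\mathbb E\rho_k+\gamma$.

By telescoping, $\bar P$ is given by the formula for $\mu$ with $P(v)$ in place of $\hat p_v$. It is a candidate in Step 4, so
$$\mathcal W(\hat P,\bar P)\le2\|\mu-\bar P\|_{\mathcal W}\le2\sum_{v\in T\setminus\{\rm root\}}|\hat p_v-P(v)|\,|z_v-z_{v^-}|.$$

An active node has $n_v\ge3\tau$. If it is rounded in Step 4, then $|n\hat p_v-n_v|=n-n_v\le3\tau$. If not, then $|n\hat p_v-n_v|\le\tau\le n-n_v$. In both cases
$$|n\hat p_v-n_v|\le3\min\{\tau,\,n_v,\,n-n_v\}.$$
Given the grids, $n_v$ is binomial, so $\mathbb E|n_v/n-P(v)|\le\min\{2\bar p_v,\sqrt{\bar p_v/n}\}$. Hence
$$\mathbb E\big[1\{v\in T\}\,|\hat p_v-P(v)|\ \big|\ \text{grids}\big]\le5\phi(\bar p_v).$$
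By (8) and Lemma 5.11, $\mathbb E\,\mathcal W(\hat P,\bar P)\lesssim\Psi_m(P)+\gamma$. The total error is $\lesssim\Phi_m(P)+\gamma$, and Lemma 3.1(b) finishes the proof. ∎

## 6 Instance Optimality in Every Dimension

Let $\mathcal A$ multiply its input by $2/3$, run Algorithm 1, and scale the output back. In this section, $\varepsilon n$ is at least a sufficiently large absolute power of $\Lambda$.

**Theorem 6.1.** *There is an absolute constant $C$ such that every $P$ on $\mathbb B$ satisfies, with $n'=\lfloor n/\Lambda^{2C}\rfloor$,*
$$\sup_{Q\in\mathcal N^+(P)}\mathcal R_{\mathcal A,n}(Q)\ \lesssim\ \Phi_{n/\Lambda^C}(P)+\gamma\ \lesssim\ \mathcal R_{\mathcal N^+,n'}(P)+\gamma .$$

*Proof.* For $h$ as in the definition of $\mathcal N^+$, the map $\frac23(\mathrm{id}+h)$ is 1-Lipschitz and sends $\mathbb B$ into itself. The first inequality follows from Theorem 5.9 and Lemma 3.1(b,d). The second follows from Theorem 5.2 at sample size $n'$ and Lemma 3.1(b). ∎

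The upper bound holds on the whole neighborhood. So $\mathcal A$ is also approximately *locally minimal* in the sense of [FMST24]: no competitor with $n'$ samples does much better everywhere on $\mathcal N^+(P)$.

**Theorem 6.2.**

(a) *If $\varepsilon n\ge\Lambda^C\sqrt d$, then $\mathcal R_{\mathcal A,n}(P)\lesssim\sqrt d\,\mathcal R_{\mathcal N,n}(P)+\gamma$ for every $P$.*

(b) *If $d\ge8t$, then for every algorithm $\mathcal A'$, private or not, some $Q$ on $\mathbb B$ satisfies $\mathcal R_{\mathcal A',n}(Q)\ge c/t^6$ and $\mathcal R_{\mathcal N,n}(Q)\le1/\sqrt d$.*

*Proof.* (a) Both parts of Lemma 5.4, with $K=\varepsilon n$, give
$$\mathbb Es_j\lesssim(1/\alpha_j+\sqrt d)\,\mathcal R_{\mathcal N,n}(P)+\gamma\qquad(3/2\le j\le\varepsilon n).$$
Let $m$ be the index of $\Phi$ in Theorem 6.1, and let $k=\varepsilon m$. The display bounds $\Psi_n$, and $\Psi_m\lesssim\Psi_n$. For the location term, take $j=k/\sqrt d$. Lemma 3.1(c) and (1) give $\mathbb E\rho_k\lesssim\mathbb Es_j+\gamma$, and $1/\alpha_j\lesssim\sqrt d$.

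(b) Let $P$ be uniform on the sphere $S$ of radius $1/2$, and use the signal with $R=1/2$. Run $\mathcal A'$ on the records $X_l+\nabla\varphi_\theta(X_l)$.

For $x\in S$, the standard bound on spherical caps gives $P(B(x,R))\le e^{-d/8}\le e^{-t}$. So except with probability $ne^{-t}+nd2^{-t}$, no sample shares a cell with $x$, and the records do not involve $\theta^x$. Thus (2) holds, with $\mathcal E$ the event that the system is regular. Lemma 5.7 yields some $Q=P_\theta$, built from a regular system, on which the error is at least $c/t^6$.

If $Q'\in\mathcal N(Q)$, then $|dQ'/dQ-1|\le1$. For 1-Lipschitz $g$, the Poincaré inequality on the sphere gives
$$\int g\,d(Q'-Q)\le\sqrt{\mathrm{Var}_Q\,g}\le\frac{3}{4\sqrt{d-1}}\le\frac1{\sqrt d}.$$
The algorithm that always outputs $Q$ therefore has error at most $1/\sqrt d$ on $\mathcal N(Q)$. ∎

**Corollary 6.3.**

(a) *If $\varepsilon n\ge2d^{1/4}$, then $\Phi_n(P)\lesssim d^{1/4}\Psi_n(P)+\gamma$ for every $P$.*

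(b) *Fix an integer $1\le q\le d$ and take $\gamma=1/n$. Let $\mathcal P_q$ consist of the distributions on $\mathbb B$ whose support is covered by at most $r^{-q}$ balls of radius $r$, for each $r\in(0,1]$. Up to powers of $\Lambda$ and constants depending on $q$, the $(\varepsilon,\delta)$-DP minimax error over $\mathcal P_q$ is*
$$n^{-1/\max\{2,q\}}+\min\big\{1,\ d^{1/(2q+2)}(\varepsilon n)^{-1/q}\big\}.$$
*The algorithm $\mathcal A$ attains this rate without knowing $q$.*

*Proof.* (a) Apply Lemma 3.1(c) with $k=\varepsilon n$ and $j=k/d^{1/4}$. Then use $\mathbb Es_j\le d^{1/4}\Psi_n$, $\mathbb Es_k\le\Psi_n$, and (1).

(b) Let $P\in\mathcal P_q$. The covering balls of mass below $1/j$ have total mass at most $r^{-q}/j$, so $P(s_j>2r)\le r^{-q}/j$. Hence $\mathbb Es_j\le2j^{-1/q}(1+\ln j)$, which bounds the mass term.

For the location term, apply Lemma 3.1(c) with $j=k/d^{q/(2q+2)}$. Both summands are $\lesssim d^{1/(2q+2)}k^{-1/q}$. If this $j$ is at most 1, use $\rho_k\le1$ instead. Theorem 6.1 now gives the upper bound.

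For the lower bound, let $P$ be uniform on a centered $q$-dimensional cube of diameter $1/2$. Splitting the cube into $\lfloor1/r\rfloor^q$ subcubes shows that $\mathcal N^+(P)\subseteq\mathcal P_q$. Since $P(B(x,r))\le C_qr^q$, we have
$$s_j\ge c_qj^{-1/q},\qquad J_k(x,R)\le C_q'\,k^{1+1/q}R^{q+1}.$$
So $\rho_k\ge\min\{1,c_q'd^{1/(2q+2)}k^{-1/q}\}$, and taking $j=3/2$ gives $\Psi_m\ge c_q''m^{-1/2}$.

Apply Theorem 5.2 with additive error $2^{-C\Lambda}$, which changes $\Lambda$ only by a constant factor. For $q>2$, the term $n^{-1/q}$ is dominated by the second term of the rate. ∎

## A Omitted Proofs

### A.1 Proof of Lemma 3.1

(a) The inclusion $B(x,r)\subseteq B(x',r+|x-x'|)$ gives both Lipschitz bounds. Monotonicity follows from the definitions. If $R<s_k(x)/2$, then $B(x,R)$ has mass below $1/k$ and $s_k>R$ on it, so $J_k(x,R)<1$. Since also $s_k\le2$ on $\mathbb B$, we get $s_k\le2\rho_k$ there.

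(b) Passing from $m$ to $m'$ decreases each existing coefficient in $\Psi$ by a factor of at most $m'/m$. Each new term has $j>\varepsilon m$, so it is at most $2\,\mathbb Es_{\varepsilon m}\le2\Psi_m$. The location term does not increase.

(c) Fix $r>0$. Take a maximal subset of $\{s_j\le r/4\}$ with pairwise distances above $r/2$. Assign each point within $r/2$ of this subset to its nearest member. The resulting pieces are disjoint, cover $\{s_j\le r/4\}$, and have diameter at most $r$. Each contains the ball of radius $r/4$ around its center, so it has mass at least $1/j$.

If a piece $A$ contains a point with $\rho_k>r$, then $\int_AdP/s_k<\sqrt d/(kr)$. By Cauchy–Schwarz,
$$\frac{P(A)}j\le P(A)^2\le\frac{\sqrt d}{kr}\int_As_k\,dP.$$
Sum over such pieces, and add $P(s_j>r/4)\le4\,\mathbb Es_j/r$.

(d) Let $Q=g_\#P'$, and mark its quantities by a superscript. Since $Q(B(g(x),r))\ge\frac12P(B(x,r))$, we have $s^Q_{2j}(g(x))\le s_j(x)$. It follows that $J^Q_{2k}(g(x),R)\ge J_k(x,R)$, and so $\rho^Q_{2k}(g(x))\le\rho_k(x)$. As $P'\le2P$, this bounds the location term and all terms of $\Psi_{2m}(Q)$ with index at least 3.

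For the remaining indices it suffices to show $\mathbb E_Qs^Q_{3/2}\le C\,\mathbb Es_{3/2}$. Let $Y,Y'\sim Q$ and $X,X'\sim P$ be independent. Markov's inequality gives
$$\mathbb E_Qs^Q_{3/2}\le3\,\mathbb E|Y-Y'|\le12\,\mathbb E|X-X'|.$$
Any two balls of mass at least $2/3$ intersect, so $|x-x'|\le s_{3/2}(x)+s_{3/2}(x')$. ∎

### A.2 Proof of Lemma 5.1

(a) Given its Gaussian row $g$, one coordinate separates $x$ and $y$ with probability $\min\{1,|\langle g,x-y\rangle|/r\}$. A union bound gives the first claim. If $|x-y|\ge r$, each coordinate independently fails to separate them with probability at most $\mathbb E(1-|N(0,1)|)_+\le(2\pi)^{-1/2}<1/2$.

(b) The fractional part of $Gx/r+\psi$ is uniform and independent of $G$. So $\Pr(b(x)=1)=(1-\frac1{2t})^t\ge\frac12$.

We have $|\beta_0'|\ge\pi t$ on a subset of the period of length $1/(3t)$. With probability at least $1/6$, exactly one coordinate lies in this subset and $\beta_0=1$ at all the others. In that case $|\nabla\beta|\ge2$. Given the fractional part, $r^2|\nabla b(x)|^2$ is distributed as $|\nabla\beta|^2\chi^2_d$. By the Paley–Zygmund inequality, $\Pr(\chi_d^2\ge d/4)\ge3/16$.

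(c) The stacked matrix $\mathbf G$ satisfies the Gaussian norm bound $\Pr(\|\mathbf G\|_{\rm op}>\sqrt{td}+\sqrt d+u)\le e^{-u^2/2}$. Take $u=\sqrt{td}$.

Direct differentiation gives $|\nabla\beta|\le Ct^{3/2}$ and $\mathrm{Lip}(\nabla\beta)\le Ct^3$. Both displayed bounds now follow from
$$V(x)a=r^{-1}\,\mathbf G^{\mathsf T}\big(a_i\nabla\beta(G_ix/r+\psi_i)\big)_{i\le d}.$$
The last map in the lemma is continuous. On each region, its Jacobian is $V(x)^{\mathsf T}$ with the rows scaled by numbers in $[0,1]$. Gluing completes the proof. ∎

### A.3 Proof of Lemma 5.8

The noise density, extended by zero, is continuously differentiable. Its negative logarithmic derivative $\mathsf s(z)=-2\pi\cot(\pi z)$ has mean zero and variance $4\pi^2$.

Put $g_i(\vartheta)=\mathbb E[M_i\mid\vartheta]$. Differentiating the density of $(O_v)_v$ gives
$$\partial_ig_i=\sum_v\frac1{a_v}\,\mathbb E[M_i\,\mathsf s(\zeta_{v,i})\mid\vartheta].$$
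Integration by parts gives $\mathbb E[\vartheta_ig_i]=\frac12\mathbb E[(1-\vartheta_i^2)\partial_ig_i]$. Therefore
$$\mathbb E\langle M,\vartheta\rangle=\sum_v\frac{\mathbb E\,T_v(M)}{2a_v},\qquad T_v(M)=\sum_i(1-\vartheta_i^2)\,M_i\,\mathsf s(\zeta_{v,i}).$$

Let $M'$ be the output when the dataset is built with an independent copy of $\zeta_v$. Then $(M',\vartheta)$ is independent of $\zeta_v$. Hence $\mathbb ET_v(M')=0$ and $\mathbb E|T_v(M')|\le2\pi\sqrt d$. Also $|T_v|\le\sum_i|\mathsf s(\zeta_{v,i})|$, and this bound has mean at most $2\pi d$.

Condition on $\vartheta$ and all the noise vectors. By group privacy, the laws of $M$ and $M'$ are $(\varepsilon L_v,\delta_v)$-close, where
$$\delta_v\le\frac\delta\varepsilon\,(e^{\varepsilon L_v}-1)\le\frac{e^{\varepsilon L_v}-1}{\sqrt d}.$$
Apply this to the positive and negative parts of $T_v$, and then remove the conditioning:
$$\mathbb ET_v(M)\le(e^{\varepsilon L_v}-1)\,2\pi\sqrt d+4\pi d\,\delta_v\le6\pi\sqrt d\,(e^{\varepsilon L_v}-1).$$
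Summing over $v$ proves the lemma. ∎
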